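\documentclass[a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{defn}[thm]{Definition}
\newtheorem{exam}[thm]{Example}
\newtheorem{quest}[thm]{Question}
\newtheorem{cor}[thm]{Corollary}

\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbC}{\mathbb{C}}
\newcommand{\bbN}{\mathbb{N}}
\newcommand{\bbD}{\mathbb{D}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\mars}{\mathfrak{M}}
\newcommand{\iu}{\mathrm{i}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\sinc}{sinc}
\DeclareMathOperator{\real}{Re}

\title{Universality of the Moving-Average Region of Stability}
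\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Epperlein and Wirth found the spectral condition under which iteration of a matrix with a flat moving average of fixed width $m$ is stable. We show that the same condition gives stability for every Mann iteration whose weights do not increase with age, change slowly in time, and asymptotically put at most $1/m$ on the latest value. This holds in Banach spaces and includes $m=\infty$. Among fixed weights the flat window is the unique worst case. Up to its boundary, the limiting region is the exact region of stability of every gradually growing window. We also characterize the open sets that are regions of stability of some Mann iteration: they are the conjugation-invariant sets that contain the open unit disc and avoid $[1,\infty)$.
\end{abstract}

\section{Introduction}

Averaging over past iterates is a classical way to make a fixed-point iteration converge. For a linear map $A$ the general form of this idea, due to Mann \cite{Man53}, is
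\begin{equation}
 x_k=A\sum_{\ell<k}\pi_{k\ell}\,x_\ell,\qquad \pi_{k\ell}\ge0,\quad \sum_{\ell<k}\pi_{k\ell}=1. \tag{M}\label{eq:M}
\end{equation}
We call $A$ \emph{stable} if every sequence that eventually satisfies \eqref{eq:M} tends to zero. An important special case is the flat moving average
\begin{equation}
 x_k=A\,\frac{x_{k-1}+\dots+x_{k-m_k}}{m_k}. \tag{A}\label{eq:A}
\end{equation}
For constant width $m_k=m$, Epperlein and Wirth \cite{EW26} proved that a matrix is stable if and only if its spectrum lies in an explicit convex set $\mars_m$, which they call the \emph{moving-average region of stability} (MARS). They showed that these sets increase with $m$ and have the union
\[
 \mars_\infty=\{\xi+\iu\eta \mid 0<|\eta|<\pi,\ \xi<\eta\cot\eta\}\cup(-\infty,1).
\]
Their proof applies the Schur--Cohn test to a trinomial, so it needs equal weights and a fixed width. It does not cover growing windows. Nor does it cover general N\"orlund weights
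\begin{equation}
 \pi_{k\ell}=\frac{\zeta_{k-1-\ell}}{Z_k},\qquad Z_k=\zeta_0+\dots+\zeta_{k-1},\qquad \zeta_j\ge 0,\ \zeta_0>0, \tag{N}\label{eq:N}
\end{equation}
which are proposed in \cite[Section 12]{EW26} as the class to study next.

Our main result is that MARS governs a much larger class of schemes. Call the weights \emph{fading} if an older value never receives more weight than a newer one, and call $\liminf_k 1/\pi_{k,k-1}$ their \emph{width}. Call them \emph{slow} if they change little over the time span that they average; see Definition~\ref{def:slow}. Theorem~\ref{thm:main} states that for every matrix $A$ and every $m\in\bbN\cup\{\infty\}$
\[
 \sigma(A)\subseteq\mars_m
 \iff
 A\text{ is stable for all slow fading weights of width at least }m.
\]
The weights need not converge, and their memory may be unbounded. The implication from left to right also holds for bounded operators on Banach spaces. Slowness cannot be omitted, by Example~\ref{ex:saw}.

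Two further results show how sharp this is. A fixed fading window of width $m$ that is not flat has a strictly larger region than $\mars_m$ (Corollary~\ref{cor:fixed}). For gradually growing flat windows, such as $m_k=\lceil k^\beta\rceil$ with $0<\beta<1$, the set $\mars_\infty$ is the region of stability up to its boundary (Corollary~\ref{cor:windows}).

Without restrictions on the weights, almost nothing of this structure remains. Question 12.2 of \cite{EW26} asks which sets occur as stability sets of \eqref{eq:M}, and whether they are convex. We answer it for open sets. By Theorem~\ref{thm:class}, an open set $\calS$ occurs if and only if it is invariant under conjugation and
\[
 \{|z|<1\}\subseteq\calS\subseteq\bbC\setminus[1,\infty).
\]
In particular, regions of stability need not be convex or even connected.

Fixed weighted averages are studied in delayed feedback control, where one looks for the \emph{best} weights \cite{DKKS14}, \cite{DHKS15}. The real interval $(-m,1)$ for flat weights already appears there. A worst-case result is known for scalar delay differential equations with real coefficients: among delay distributions with a given mean, a single delay is the least stable \cite{Kri90}, \cite{BC15}. Theorem~\ref{thm:extremal} is of this type, because the partial sums of a solution satisfy a difference equation with distributed delay. Its content, however, lies in the non-real coefficients.

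We pass from fixed to varying weights by freezing the coefficients, as in \cite{Des70}. Since the memory is unbounded, this needs a version of Wiener's lemma that is uniform over all fading weights. No such bound holds for general summable sequences \cite{Nik99}. For Wiener-type theorems with monotone and convex kernels see \cite{SW75}. Windows $m_k\sim ck$ with a scalar $A\in(-1,1)$ were recently analysed by Hu and Xue \cite{HX26} for elephant random walks, through a delay equation in logarithmic time. Our treatment of growing windows combines such a change of time with the Paley--Wiener method familiar from Mercerian theorems \cite{BGT87}. The proof of Theorem~\ref{thm:class} starts from approximation by polynomials with nonnegative coefficients, in the spirit of \cite{NW98}, \cite{FM15a} and \cite{FM15b}.

Sections~\ref{sec:notation} and~\ref{sec:stability} contain notation and a stability criterion. Fixed weights are treated in Section~\ref{sec:extremal}, and the main theorem is proved in Section~\ref{sec:universal}. Section~\ref{sec:growing} deals with growing windows and Section~\ref{sec:regions} with general weights. Open problems are listed in Section~\ref{sec:conclusion}. Three estimates are deferred to Appendix~\ref{sec:estimates}.

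\section{Notation}\label{sec:notation}

We write $\bbN=\{1,2,\dots\}$ and $\bbN_0=\bbN\cup\{0\}$. The open unit disc is $\bbD$. A subset of $\bbC$ is \emph{symmetric} if it is invariant under conjugation. A polynomial or rational function is \emph{real} if its coefficients are. The function $\sinc u=\sin(u)/u$, with $\sinc0=1$, is strictly decreasing on $[0,\pi]$. For a power series or Fourier series $f$, the sum of the moduli of its coefficients is $\norm f_1$. This norm is submultiplicative.

Throughout, $A$ is a bounded operator with spectrum $\sigma(A)$ on a complex Banach space $X$, and $c_0(X)$ is the space of null sequences in $X$ indexed by $\bbN_0$. If $A$ is a Jordan block, the entries of $f(A)$ are Taylor coefficients of $f$ at the eigenvalue, so Cauchy's estimates bound $\norm{f(A)}$. The constant $C$ may change from line to line.

\section{Stability of Mann Iteration}\label{sec:stability}

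A \emph{scheme} is a strictly lower triangular nonnegative matrix $\Pi=(\pi_{k\ell})_{k,\ell\in\bbN_0}$ whose rows $k\ge1$ sum to one. In the notation of \cite{EW26}, $\pi_{k\ell}=\pi^{k-1}_\ell$. A \emph{solution} is a sequence satisfying \eqref{eq:M} for all large $k$, and $A$ is \emph{stable} if all solutions tend to zero. This is the notion of \cite[Definition 5.1]{EW26}. A matrix is stable if and only if its Jordan blocks are, and then its eigenvalues are stable scalars.

A scheme is \emph{regular} if each column tends to zero. It then acts on $c_0(X)$. For a regular scheme we call $a\in\bbC$ \emph{robustly stable} if $I-a\Pi$ is invertible on $c_0(X)$ for every $X$.

\begin{lem}[A criterion for stability]\label{lem:criterion}
Let $\Pi$ be regular.
\begin{enumerate}[(a)]
\item Let $a\neq0$. If a polynomial $p$ satisfies $p(0)=0$, $p(1/a)=1$ and $\limsup_k\sum_\ell|p(\Pi)_{k\ell}|<1$, then $a$ is robustly stable. In particular, every $a\in\bbD$ is robustly stable.
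\item If every point of $\sigma(A)$ is robustly stable, then $A$ is stable.
\end{enumerate}
\end{lem}
\begin{proof}
(a) The matrix $B=p(\Pi)$ is strictly lower triangular, and its columns tend to zero. Its absolute row sums are at most some $\vartheta<1$ from an index $k_1$ on. For $f\in c_0(X)$ the recursion $x=Bx+f$ determines a unique sequence $x$. By induction, $\norm{x_k}$ is at most the larger of $\max_{\ell\le k_1}\norm{x_\ell}$ and $\norm f/(1-\vartheta)$. Hence $\limsup\norm{x_k}\le\vartheta\limsup\norm{x_k}<\infty$, so $x\in c_0(X)$. Thus $I-p(\Pi)$ is invertible. Since $1-az$ divides $1-p(z)$, so is $I-a\Pi$. For $0<|a|<1$ take $p(z)=az$.

(b) Let $A$ act termwise on $c_0(X)$. It commutes with $\Pi$, so $\sigma(A\Pi)\subseteq\sigma(A)\sigma(\Pi)$. By assumption this set does not contain $1$. If $x$ is a solution, then $f=x-A\Pi x$ has finite support. As $f$ determines $x$ recursively, $x=(I-A\Pi)^{-1}f\in c_0(X)$.
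\end{proof}

\section{Extremality of MARS}\label{sec:extremal}

We first describe MARS in polar coordinates about the origin. For real $m\ge1$ and $|\varphi|\le\pi$ put
\[
 \rho_m(\varphi)=\frac{\sinc\frac{m\varphi}{m+1}}{\sinc\frac{\varphi}{m+1}},\qquad \rho_\infty(\varphi)=\sinc\varphi .
\]
For $m\in[1,\infty]$ define
\[
 K_m=\{re^{\iu\varphi}\mid |\varphi|\le\pi,\ 0\le r\le\rho_m(\varphi)\},\qquad
 \mars_m=\{a\in\bbC\mid 1\notin aK_m\}.
\]
The value $\rho_m(\varphi)$ is continuous in $m\in[1,\infty]$, and strictly decreasing in $m$ if $\varphi\neq0$. So the sets $K_m$ decrease to $K_\infty$. Moreover $\rho_m\ge1/m$, because $\sin m\beta\ge\sin\beta$ for $0\le\beta\le\pi/(m+1)$.

For $m\in\bbN$ this definition agrees with the one in \cite{EW26}. Indeed, by \cite[Theorem 7.4 and Corollary 8.2]{EW26} their region is symmetric and meets $\bbR$ in $(-m,1)$. It contains $a=re^{\iu\varphi}$, where $r>0$ and $0<\varphi<\pi$, if and only if $\alpha=\arg(a+m)<\varphi/(m+1)$. The law of sines gives $r=m\sin\alpha/\sin(\varphi-\alpha)$, which increases with $\alpha$. So the condition is $r\rho_m(\varphi)<1$. The case $m=\infty$ follows by taking unions.

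\begin{defn}
A \emph{fading symbol} is a power series $W(z)=\sum_{j\ge1}w_jz^j$ with $w_1\ge w_2\ge\dots\ge0$ and $W(1)=1$. Its \emph{width} is $1/w_1$. The \emph{flat} symbols are $U_n(z)=(z+\dots+z^n)/n$, $n\in\bbN$.
\end{defn}

The next proof uses the standard representation of a monotone distribution as a mixture of uniform ones, which goes back to Khintchine.

\begin{thm}[The flat window is the worst case]\label{thm:extremal}
Let $W$ be a fading symbol of width $m$. Then $W(\overline\bbD)\subseteq K_m$. If $W$ is not flat, then $W(\overline\bbD)$ contains no non-real point of $\partial K_m$.
\end{thm}
\begin{proof}
Let $\tau$ be a random variable in $\bbN$ with $\mathbb P(\tau\ge j)=mw_j$. Then $\bbE\tau=m$ and $W(z)=\frac1m\bbE(z+\dots+z^\tau)$.

We begin with the unit circle. Since $W(1)=1\in K_m$, by symmetry it suffices to consider $z=e^{2\iu\alpha}$ with $0<\alpha\le\pi/2$. There
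\[
 W(z)=\frac{e^{\iu\alpha}}{m\sin\alpha}\,v,\qquad v=\bbE\,\gamma(\alpha\tau),\qquad \gamma(u)=e^{\iu u}\sin u .
\]
The curve $\gamma$ is the circle with centre $\iu/2$ and radius $1/2$, so $v$ lies in the closed disc that it bounds. We may assume $v\ne0$. Then $v=be^{\iu\psi}$ with $0<\psi<\pi$ and $0<b\le\sin\psi$. By Lemma~\ref{lem:support} there is a real-linear functional $\Lambda$ with $\Lambda(\gamma(u))\le u$ for all $u\ge0$ and equality at $u=\psi$. Hence
\[
 \frac{b}{\sinc\psi}=\Lambda(v)\le\bbE(\alpha\tau)=m\alpha .
\]
Write $W(z)=re^{\iu\varphi}$ with $r=b/(m\sin\alpha)$ and $\varphi=\alpha+\psi$. The two bounds for $b$ become
\begin{equation}\label{eq:twobounds}
 r\le\frac{\sin(\varphi-\alpha)}{m\sin\alpha}=\frac{\sin\varphi\cot\alpha-\cos\varphi}{m},
 \qquad
 r\le\frac{\sinc(\varphi-\alpha)}{\sinc\alpha}.
\end{equation}

If $\varphi>\pi$, then $\pi/2\le\pi-\alpha<\psi<\pi$. So $r<1/m$, and $W(z)$ is an interior point of $K_m$. If $\varphi\le\pi$, regard the bounds in \eqref{eq:twobounds} as functions of $\alpha\in(0,\varphi)$ with $\varphi$ fixed. The first is nonincreasing, and strictly decreasing if $\varphi<\pi$. The second is strictly increasing. Both equal $\rho_m(\varphi)$ at $\alpha=\varphi/(m+1)$. Therefore $r\le\rho_m(\varphi)$.

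We have shown $W(\partial\bbD)\subseteq K_m$. Thus $W(\bbD)\setminus K_m$ is a bounded, open and relatively closed subset of the connected unbounded set $\bbC\setminus K_m$. So it is empty.

Finally let $W(z)\in\partial K_m\setminus\bbR$. Then $|z|=1$ by the open mapping theorem, and we may use the notation above. Necessarily $\varphi<\pi$, $\alpha=\varphi/(m+1)$ and $b=\sin\psi$. So $\psi=m\alpha$, and $v=\gamma(\psi)$ is an extreme point of the disc. This forces $\alpha\tau\in\psi+\pi\bbN_0$ almost surely. Hence $\tau\ge m=\bbE\tau$, so $\tau$ is constant and $W$ is flat.
\end{proof}

If $W$ is a polynomial, the recurrence $x_k=A\sum_jw_jx_{k-j}$ with a matrix $A$ is stable if and only if $\det(I-W(z)A)\neq0$ on $\overline\bbD$. Its region of stability is therefore $\{a\mid 1\notin aW(\overline\bbD)\}$, and we obtain the following.

\begin{cor}[Weighted windows]\label{cor:fixed}
The region of stability of a fixed finite window with fading weights of width $m$ contains $\mars_m$. Unless the window is flat, it also contains $\partial\mars_m\setminus\bbR$.
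\end{cor}

For the instability results we need to know that flat windows fill $K_m$.

\begin{lem}\label{lem:fill}
Let $F_m(\lambda)=U_m(e^{-\lambda})$ for $m\in\bbN$, and let $F_\infty(\lambda)=(1-e^{-\lambda})/\lambda$. If $0<r<\rho_m(\varphi)$, then $re^{\iu\varphi}=F_m(\lambda)$ for some $\lambda$ with $\real\lambda>0$.
\end{lem}
\begin{proof}
Let $\nu=(m+1)/2$ for finite $m$ and $\nu=1/2$ for $m=\infty$. Then $e^{\iu\nu\omega}F_m(\iu\omega)$ is real for $\omega\in\bbR$. So $\real(F_m'/F_m)=-\nu<0$ at each point $\iu\omega$ with $F_m(\iu\omega)\ne0$. For real $t$ near $1$, the value $tF_m(\iu\omega)$ therefore has exactly one preimage near $\iu\omega$. Its real part is positive if $t<1$ and negative if $t>1$.

Let $\Omega$ be the image of the open right half-plane under $F_m$. This is an open set. The point $z_0=\rho_m(\varphi)e^{\iu\varphi}$ equals $F_m(-\iu\varphi/\nu)$, so $tz_0\in\Omega$ for all $t<1$ close to $1$. If the lemma fails, there is a largest $t^*\in(0,1)$ with $t^*z_0\notin\Omega$. As $t\downarrow t^*$, we can choose bounded preimages of $tz_0$ in the right half-plane. They accumulate at a preimage of $t^*z_0$, which must lie on the imaginary axis. This contradicts the first paragraph, since $t/t^*>1$.
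\end{proof}

\section{Universality of MARS}\label{sec:universal}

We now let the weights depend on time. The \emph{symbol at time $k$} of a scheme is $W_k(z)=\sum_{\ell<k}\pi_{k\ell}z^{k-\ell}$.

\begin{defn}\label{def:slow}
A scheme is \emph{fading} if $W_k$ is a fading symbol for all $k\ge1$. Its \emph{width} is $\liminf_k1/\pi_{k,k-1}\in[1,\infty]$. A scheme is \emph{slow} if
\[
 \Delta_k:=\sum_{\ell<k}\pi_{k\ell}\norm{W_k-W_\ell}_1\longrightarrow0 .
\]
\end{defn}

Fading schemes are regular, because $\pi_{k\ell}\le1/(k-\ell)$.

\begin{exam}\label{ex:slow}
\begin{enumerate}[(i)]
\item The scheme \eqref{eq:A} is fading. Since $\norm{U_n-U_{n'}}_1=2(1-n/n')$ for $n\le n'$, it is slow if
\begin{equation}\label{eq:gradual}
 \max_{k-m_k\le\ell<k}\Bigl|\frac{m_\ell}{m_k}-1\Bigr|\longrightarrow0 .
\end{equation}
Here $m_0:=1$. This covers constant widths, $m_k\sim\log k$, $m_k\sim k^\beta$ with $0<\beta<1$, and $m_k\sim k/\log k$.
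\item If $\zeta$ is nonincreasing, then \eqref{eq:N} is fading of width $\sum_j\zeta_j/\zeta_0$. For $\ell\ge1$ we have $\norm{W_k-W_\ell}_1=2(1-Z_\ell/Z_k)$. With $h=\lfloor k/2\rfloor$, the indices $\ell\ge k-h$ carry the weight $Z_h/Z_k$. Hence $\Delta_k\le4(1-Z_h/Z_k)$. So the scheme is slow if $Z_{2k}/Z_k\to1$, and in particular if $\zeta$ is summable.
\end{enumerate}
\end{exam}

\begin{thm}[MARS is universal]\label{thm:main}
Let $m\in[1,\infty]$.
\begin{enumerate}[(a)]
\item Let $A$ be a bounded operator on a complex Banach space with $\sigma(A)\subseteq\mars_m$. Then $A$ is stable for every slow fading scheme of width at least $m$.
\item Let $m\in\bbN\cup\{\infty\}$. If a matrix $A$ is stable for all these schemes, then $\sigma(A)\subseteq\mars_m$.
\end{enumerate}
\end{thm}

Slowness enters only through the following lemma.

\begin{lem}[Freezing the weights]\label{lem:freeze}
If $\Pi$ is regular and slow and $p$ is a polynomial, then $\sum_\ell|p(\Pi)_{k\ell}|=\norm{p(W_k)}_1+o(1)$ as $k\to\infty$.
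\end{lem}
\begin{proof}
Put $R_{n,k}(z)=\sum_\ell(\Pi^n)_{k\ell}z^{k-\ell}$ and $d_{n,k}=\norm{R_{n,k}-W_k^n}_1$. Then $d_{0,k}=0$ and
\[
 R_{n+1,k}-W_k^{n+1}=\sum_{\ell<k}\pi_{k\ell}z^{k-\ell}\,(R_{n,\ell}-W_k^n).
\]
Since $\norm{W_\ell^n-W_k^n}_1\le n\norm{W_\ell-W_k}_1$, we get $d_{n+1,k}\le\sum_\ell\pi_{k\ell}d_{n,\ell}+n\Delta_k$. By regularity and induction, $d_{n,k}\to0$ for each $n$. Now take linear combinations.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
(a) Fix a scheme and $a\in\mars_m\setminus\{0\}$. If $m=1$, put $m'=1$. Otherwise choose $m'\in[1,m)$ with $a\in\mars_{m'}$. For large $k$ the symbol $W_k$ has width at least $m'$, so $W_k(\overline\bbD)\subseteq K_{m'}$ by Theorem~\ref{thm:extremal}.

Choose $t>1$ with $1/a\notin tK_{m'}$. The boundary $\Gamma$ of $tK_{m'}$ is a rectifiable Jordan curve that surrounds $K_{m'}$ at a positive distance. By Lemma~\ref{lem:wiener}, the norms $\norm{(s-W_k)^{-1}}_1$ are bounded uniformly for $s\in\Gamma$ and large $k$. Cauchy's formula gives
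\[
 \norm{p(W_k)}_1=\norm{\frac1{2\pi\iu}\int_\Gamma p(s)(s-W_k)^{-1}\,ds}_1\le C\max_\Gamma|p|
\]
for all polynomials $p$, where $C$ depends neither on $p$ nor on $k$.

The complement of $tK_{m'}$ is connected. By Runge's theorem there are polynomials with $p(1/a)=1$ that are arbitrarily small on $\Gamma$. After multiplying by $az$ we may also assume $p(0)=0$. Lemmas~\ref{lem:freeze} and~\ref{lem:criterion}(a) now show that $a$ is robustly stable, and Lemma~\ref{lem:criterion}(b) gives the claim.

(b) For finite $m$ use the flat window of width $m$ and \cite[Theorem 6.2]{EW26}. Let $m=\infty$ and let $a\notin\mars_\infty$ be an eigenvalue of $A$. The scalar $1$ is never stable, so assume $a\ne1$. Then $1/a=re^{\iu\varphi}$ with $0<r<\rho_n(\varphi)$ for every $n\in\bbN$. By Lemma~\ref{lem:fill}, the characteristic polynomial
\[
 P_n(s)=ns^n-a(1+s+\dots+s^{n-1})
\]
of the flat window of width $n$ has a root $\mu_n$ with $|\mu_n|>1$.

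We claim that $P_n$ and $P_{n+1}$ are coprime for large $n$. We have
\[
 P_{n+1}-sP_n=s^{n+1}-a,\qquad (s-1)P_n=ns^{n+1}-(n+a)s^n+a .
\]
So a common root satisfies $s^{n+1}=a$ and $s=(n+a)/(n+1)$. This gives
\[
 a=\Bigl(1+\frac{a-1}{n+1}\Bigr)^{n+1}=e^{a-1}\Bigl(1-\frac{(a-1)^2}{2n}+O(n^{-2})\Bigr),
\]
which holds for only finitely many $n$, as $a\neq1$.

Start with a large width $n$ and the solution $x_k=\mu_n^k$. Suppose that width $n$ is in use and that $x$, continued with this width, is unbounded. Let $\mathsf S$ be the left shift, $Q=P_{n+1}/(s-\mu_{n+1})$ and $y=Q(\mathsf S)x$. Since $Q$ and $P_n$ are coprime, $y$ is not eventually zero. Choose $k$ with $y_k\ne0$ so late that width $n$ has been used at least $n$ times and has produced a value of modulus at least $1$. Use width $n+1$ from the index $k+n+1$ on. This leaves $y_k$ unchanged and makes $y_{j+1}=\mu_{n+1}y_j$ for $j\ge k$. So the new continuation is again unbounded.

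Repeating this step gives widths $m_k\to\infty$ that satisfy \eqref{eq:gradual}, and a solution that does not tend to zero.
\end{proof}

\begin{exam}[Slowness cannot be omitted]\label{ex:saw}
Let $m_k$ run periodically through $n,n+1,\dots,2n-1$, and let $a=-3+\frac{3\pi}4\iu$. Then \eqref{eq:A} is fading of width $n$. For all large $n$ we have $a\in\mars_n$, but $a$ is not stable.
\end{exam}
\begin{proof}
Since $-3<\frac{3\pi}4\cot\frac{3\pi}4$, we have $a\in\mars_\infty$, and hence $a\in\mars_n$ for large $n$. During a period the left end of the window is fixed, and the step of width $j$ multiplies the sum over the window by $1+a/j$. So one period multiplies the sum of the latest $n$ values by $\prod_{j=n}^{2n-1}(1+a/j)-1$. This factor tends to $2^a-1$. As $\frac\pi2<\frac{3\pi}4\log2<\pi$, we have $\real2^a<0$ and $|2^a-1|>1$.
\end{proof}

\section{Growing Windows}\label{sec:growing}

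If the weights have a limiting shape after a change of time, we can give nearly matching sufficient and necessary conditions for the individual scheme. This also covers schemes that are not slow, such as \eqref{eq:A} with $m_k\sim ck$.

\begin{defn}
Let $t_0<t_1<\cdots$ satisfy $t_k\to\infty$ and $t_{k+1}-t_k\to0$. Define probability densities $\kappa_k$ by $\kappa_k(t_k-s)=\pi_{k\ell}/(t_{\ell+1}-t_\ell)$ for $t_\ell\le s<t_{\ell+1}$ and $\ell<k$, and by zero elsewhere. A probability density $\kappa$ on $(0,\infty)$ is a \emph{profile} of $\Pi$ if $\kappa_k\to\kappa$ almost everywhere for some such sequence $(t_k)$. We write $\hat\kappa(\lambda)=\int_0^\infty e^{-\lambda s}\kappa(s)\,ds$.
\end{defn}

We use the Paley--Wiener theorems \cite[Chapter 2, Section 4]{GLS90}. If the Fourier transform of $h\in L^1(\bbR)$ omits the value $1$, then there is $r\in L^1(\bbR)$ with $r=h+h*r$. If $h$ is supported in $[0,\infty)$ and its Laplace transform omits $1$ on $\real\lambda\ge0$, then $r$ is supported in $[0,\infty)$. Consequently $u-h*u=g$ implies $u=g+r*g$ for bounded $u$. In the second case this also holds for locally bounded $u$ that vanish on a left half-line.

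\begin{thm}[Schemes with a profile]\label{thm:profile}
Let $\Pi$ have the profile $\kappa$, and put $\mathcal R(\kappa)=\{a\mid a\hat\kappa(\lambda)\neq1\text{ for }\real\lambda\ge0\}$.
\begin{enumerate}[(a)]
\item If $\sigma(A)\subseteq\mathcal R(\kappa)$, then $A$ is stable.
\item If $a\hat\kappa(\lambda)=1$ for some $\lambda$ with $\real\lambda>0$, then $a$ is not stable.
\item If $\kappa$ is nonincreasing, then $\mars_\infty\subseteq\mathcal R(\kappa)$.
\end{enumerate}
\end{thm}
\begin{proof}
By Scheff\'e's lemma $\kappa_k\to\kappa$ in $L^1$. In particular $\Pi$ is regular. For a sequence $x$, let $\tilde x$ equal $x_k$ on $[t_k,t_{k+1})$ and zero before $t_0$. Then $(\Pi x)_k=(\kappa_k*\tilde x)(t_k)$. Translation is continuous in $L^1$, so $x=a\Pi x+f$ implies
\begin{equation}\label{eq:volterra}
 \tilde x-a\kappa*\tilde x=\tilde f+g,\qquad \norm{g(t)}\le\eps(t)M(t),\qquad M(t)=\sup_{s\le t}\norm{\tilde x(s)} .
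\end{equation}
Here $\eps$ is bounded, tends to zero, and does not depend on $x$ or $f$.

(a) Let $a\in\mathcal R(\kappa)$ and $f\in c_0(X)$, and define $x$ by $x=a\Pi x+f$. Then $\tilde x=\tilde f+g+r*(\tilde f+g)$ with $r\in L^1(0,\infty)$. Since $\eps(t)\to0$, this gives $M(t)\le C+M(t)/2$, so $x$ is bounded. Then $g(t)\to0$, and hence $\tilde x(t)\to0$. Thus $a$ is robustly stable, and Lemma~\ref{lem:criterion}(b) applies.

(b) The zeros of $1-a\hat\kappa$ in the open right half-plane are isolated. So there is $\delta\in(0,\real\lambda)$ that is not the real part of a zero. Let $T$ be one of the points $t_k$. Put $f_k=1$ if $T\le t_k<T+1$ and $f_k=0$ otherwise. The sequence defined by $x=a\Pi x+f$ is a solution, and $\tilde x$ vanishes before $T$.

Suppose that $a$ is stable, so that $x$ is bounded. Put $\norm u_\delta=\sup_te^{-\delta(t-T)}|u(t)|$. The first Paley--Wiener theorem, applied to $ae^{-\delta s}\kappa(s)$, gives $\norm{\tilde x}_\delta\le C(1+\norm g_\delta)$ with $C$ independent of $T$. By \eqref{eq:volterra}, $\norm g_\delta\le\norm{\tilde x}_\delta\sup_{t\ge T}\eps(t)$. Hence $\norm g_\delta\to0$ as $T\to\infty$.

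Now integrate the equation in \eqref{eq:volterra} against $e^{-\lambda(t-T)}$. The left side gives zero. The right side tends to $(1-e^{-\lambda})/\lambda\neq0$, a contradiction.

(c) For $h>0$ the numbers $w_j=\int_{(j-1)h}^{jh}\kappa$ define a fading symbol $W$. As $h\to0$, its width tends to infinity and $W(e^{-h\lambda})\to\hat\kappa(\lambda)$ for $\real\lambda\ge0$. By Theorem~\ref{thm:extremal}, $\hat\kappa(\lambda)\in K_\infty$.
\end{proof}

\begin{cor}[The limiting region is attained]\label{cor:windows}
Consider \eqref{eq:A} with $m_k\to\infty$ and a matrix $A$.
\begin{enumerate}[(a)]
\item If \eqref{eq:gradual} holds, then $\sigma(A)\subseteq\mars_\infty$ is sufficient and $\sigma(A)\subseteq\overline{\mars_\infty}$ is necessary for stability.
\item If $m_k/k\to c\in(0,1]$, then Theorem~\ref{thm:profile} applies with
\[
 \hat\kappa(\lambda)=\frac{1-(1-c)^{1+\lambda}}{c\,(1+\lambda)},
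\]
and $\sigma(A)\subseteq\mars_\infty$ is again sufficient.
\end{enumerate}
\end{cor}
\begin{proof}
In (a) take $t_{k+1}-t_k=1/m_k$. By \eqref{eq:gradual}, the indicator function of $(0,1)$ is a profile. Its transform is $F_\infty$, so Theorem~\ref{thm:profile} and Lemma~\ref{lem:fill} give the claim. In (b) take $t_k=\log(k+1)$. The profile equals $e^{-s}/c$ where $e^{-s}>1-c$, and zero elsewhere. It is nonincreasing.
\end{proof}

For $c=1$ the set $\mathcal R(\kappa)$ is the half-plane $\real a<1$ of the classical Mann iteration \cite[Corollary 5.6]{EW26}.

\begin{cor}[N\"orlund weights]\label{cor:norlund}
Let $\zeta$ be nonincreasing and either summable or regularly varying. Put $m=\sum_j\zeta_j/\zeta_0\in[1,\infty]$. If $\sigma(A)\subseteq\mars_m$, then $A$ is stable for \eqref{eq:N}.
\end{cor}
\begin{proof}
We use Karamata's theorem \cite[Section 1.5.6]{BGT87}. If $\zeta$ is summable or has index at most $-1$, then $Z_{2k}/Z_k\to1$. So Example~\ref{ex:slow} and Theorem~\ref{thm:main} apply. If $\zeta$ has index $\beta-1$ with $0<\beta\le1$, then $Z_k\sim k\zeta_k/\beta$ and $m=\infty$. With $t_k=\log(k+1)$ we obtain the nonincreasing profile $\beta e^{-s}(1-e^{-s})^{\beta-1}$, and Theorem~\ref{thm:profile} applies.
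\end{proof}

\section{Regions of Stability for General Weights}\label{sec:regions}

We say that $\calS\subseteq\bbC$ is the \emph{region of stability} of a scheme if a square matrix of any size is stable exactly when its spectrum lies in $\calS$.

\begin{thm}[All open regions of stability]\label{thm:class}
An open set $\calS\subseteq\bbC$ is the region of stability of some scheme if and only if $\calS$ is symmetric and $\bbD\subseteq\calS\subseteq\bbC\setminus[1,\infty)$.
\end{thm}

Let $\calP$ be the convex hull of $z,z^2,z^3,\dots$. For $p\in\calP$, a scheme can pass from an iterate $y$ to $p(A)y$ by computing $Ay,\dots,A^{\deg p-1}y$ and then taking one averaging step. Products of such polynomials will handle the points outside $\overline\bbD$. They cannot amplify on the unit circle. There we create instability by feeding $x_0$ back into the iteration in resonance. Outside the disc this input would grow exponentially, so its effect has to be cancelled in advance.

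For $n\ge2$ consider the slit annuli
\[
 E_n=\{re^{\iu\varphi}\mid 1+\tfrac1n\le r\le n,\ \tfrac1n\le\varphi\le2\pi-\tfrac1n\}.
\]
Each is symmetric, has connected complement and lies in the interior of the next. Their union is $\bbC\setminus(\overline\bbD\cup[1,\infty))$. Part (a) of the next lemma is a planar version of the density theorem of \cite{FM15a} for intervals in $(-\infty,-1)$.

\begin{lem}[Approximation by $\calP$]\label{lem:dense}
\begin{enumerate}[(a)]
\item On $E_n$, every real polynomial is a uniform limit of elements of $\calP$.
\item Let $H,L\subseteq E_n$ be disjoint symmetric compact sets with $\bbC\setminus H$ connected. Then there is $p\in\calP$ with $|p|<1$ on $H\cup(\overline\bbD\setminus\{1\})$ and $|p|>10$ on $L$.
\end{enumerate}
\end{lem}
\begin{proof}
(a) Suppose that a real polynomial $P$ is not such a limit. By the Hahn--Banach theorem there is a complex measure $\mu$ on $E_n$ such that the numbers $b_j=\real\int z^j\,d\mu$ satisfy $\sup_{j\ge1}b_j<\real\int P\,d\mu$. The function
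\[
 g(w)=\frac12\int\frac{d\mu(z)}{1-zw}+\frac12\int\frac{d\overline\mu(z)}{1-\overline zw}
\]
is holomorphic outside the set $E_n^{-1}\subseteq\bbD\setminus[0,1)$ and vanishes at infinity. Its Taylor coefficients at $0$ are the $b_j$.

Let $c=\sup_{j\ge0}b_j$. Then $c/(1-w)-g(w)$ has nonnegative Taylor coefficients and is holomorphic near $[0,1)$. By Pringsheim's theorem its Taylor series converges in $\bbD$, and so does that of $g$. Since $\bbD\setminus E_n^{-1}$ is connected, $g$ extends to an entire function. Hence $g=0$ and all $b_j$ vanish. But then the separating inequality reads $0<0$.

(b) Hilbert's lemniscate theorem \cite[Theorem 5.5.8]{Ran95} provides a polynomial $Q$ with $|Q|<1$ on $H$ and $|Q|>1$ on $L$. A high power of the real polynomial $Q(z)\overline{Q(\overline z)}$ has modulus less than $1$ on $H$ and greater than $10$ on $L$. By (a), so does some element of $\calP$. Mixing in a small multiple of $(z+z^2)/2$ gives in addition $|p|<1$ on $\overline\bbD\setminus\{1\}$.
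\end{proof}

The next lemma allows us to approximate to any precision while the intermediate iterates stay bounded. The step from density to exact interpolation follows the idea of \cite[Section 6]{FM15b}.

\begin{lem}[Bounded expansions]\label{lem:expand}
For $n\ge2$ there are $p\in\calP$, with $|p|<1$ on $E_{n+1}\cup(\overline\bbD\setminus\{1\})$, and an integer $D\ge\deg p$ with the following property. Every real rational function $g$ with $|g|\le1$ on $E_{n+2}$ has an expansion
\[
 g=\sum_{j\ge0}2^{-j-1}q_j\,p^j,\qquad q_j\in\calP,\quad\deg q_j\le D,
\]
that converges uniformly on $E_{n+1}$.
\end{lem}
\begin{proof}
Take $p$ from Lemma~\ref{lem:dense}(b) with $H=E_{n+1}$ and $L=\partial E_{n+2}$. Let $V$ be the space of real rational functions without poles in $E_{n+2}$, with the supremum norm on $E_{n+2}$. By Runge's theorem and Lemma~\ref{lem:dense}(a), $\calP$ is dense in $V$.

The subspace $pV$ is given by finitely many vanishing conditions at interior points of $E_{n+2}$. So $V/pV$ is a finite-dimensional normed space. The image of $\{q\in\calP\mid\norm q<3\}$ is dense in its ball of radius $3$. Hence finitely many points of this image have a convex hull that contains the closed ball of radius $2$. Let $D$ bound the degrees of $p$ and of the corresponding polynomials.

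If $\norm g\le1$, there is thus $q_0\in\calP$ with $\deg q_0\le D$, $\norm{q_0}<3$ and $g_1:=(2g-q_0)/p\in V$. The maximum principle gives $\norm{g_1}\le5/10$, and $g=\frac12q_0+\frac12pg_1$. Iterate this. After $J$ steps the remainder has modulus at most $2^{-J}$ on $E_{n+1}$.
\end{proof}

A \emph{program} is a finite list of polynomials $f_0=1,f_1,\dots,f_s$ with
\[
 f_k=z\sum_{\ell<k}c_{k\ell}f_\ell,\qquad c_{k\ell}\ge0,\qquad\sum_{\ell<k}c_{k\ell}\le1 .
\]
Fix a closed symmetric set $G\subseteq\partial\bbD$ with $1\in G$. Let $\calA_n$ be the set of Jordan blocks of size at most $n$ whose eigenvalue lies in $E_n$, or lies on $\partial\bbD$ at distance at least $1/n$ from $G$.

\begin{lem}[Resonance]\label{lem:resonance}
There is $c_*>0$ such that for all $n\ge2$ and $e^{\iu\theta}\in G$ some program satisfies $|f_s(e^{\iu\theta})|>c_*$ and
\[
 c_{k0}\le\tfrac1n,\qquad\norm{f_k(A)}\le\tfrac1n\qquad(1\le k\le s,\ A\in\calA_n).
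\]
\end{lem}
\begin{proof}
Fix a nonzero smooth function $\chi:\bbR\to[0,1]$ with support in $(\frac12,1)$. Let $T$ be a large integer. The constants $C$ below depend only on $n$ and $\chi$. Put
\[
 b_j=\chi\Bigl(\frac jT\Bigr)\frac{1+\cos j\theta}2,\qquad
 g(z)=-\frac1T\sum_{j<T}b_jz^{-j},\qquad
 \beta=\Bigl(1+\frac1{n+2}\Bigr)^{-T/2}.
\]
Then $|g|\le\beta$ on $E_{n+2}$. Apply Lemma~\ref{lem:expand} to $g/(\beta z)$, and choose $J$ so large that
\[
 u_0=\beta z\sum_{j<J}2^{-j-1}q_jp^j
 \qquad\text{satisfies}\qquad
 |u_0-g|\le\frac{(n+1)^{-T}}{T}\ \text{ on }E_{n+1}.
\]

The program begins with $f_1=\beta z$. It continues with the polynomials $z^hp^jf_1$ for $0\le j<J$ and $0\le h<D$, ordered by $j$ and then by $h$, followed by $u_0$. Since $|p|$ is bounded by a number less than $1$ near the eigenvalues of $\calA_n$, we have $\norm{p(A)^j}\le C$ on $\calA_n$ for all $j$. So all these polynomials have norm at most $C\beta$ on $\calA_n$, whatever $J$ is.

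With $\vartheta=1-1/T$, the program ends with
\[
 u_{k+1}=z\Bigl(\vartheta u_k+\frac{\vartheta^{k+1}b_k}{T}f_0\Bigr),\qquad 0\le k<T .
\]
The weights of $f_0$ are at most $\max\{\beta,1/T\}$. By induction,
\begin{equation}\label{eq:uk}
 u_k=(\vartheta z)^k\Bigl(u_0+\frac1T\sum_{j<k}b_jz^{-j}\Bigr),\qquad 0\le k\le T.
\end{equation}
On $E_{n+1}$ this gives
\[
 |u_k|\le|z|^k|u_0-g|+\frac1T\sum_{j\ge k}|z|^{k-j}\le\frac CT .
\]
By Cauchy's estimates, $\norm{u_k(A)}\le C/T$ if $A\in\calA_n$ has its eigenvalue in $E_n$.

Now let $A\in\calA_n$ have a unimodular eigenvalue, so that $\norm{A^h}\le Ch^{n-1}$ for $h\ge1$. The sum $\sum_{j<k}b_jA^{k-j}$ is a combination, with bounded coefficients, of the three sums
\[
 \Sigma=\sum_{h\ge1}\chi\Bigl(\frac{k-h}T\Bigr)B^h,\qquad B\in\{A,\ e^{\iu\theta}A,\ e^{-\iu\theta}A\}.
\]
Write $(I-B)^n\Sigma=\sum_{h=1}^{T+n}d_hB^h$. For $h\le n$ we have $|d_h|\le2^n$. For $h>n$ the number $d_h$ is an $n$-th difference of $\chi$ with step $1/T$, so $|d_h|\le CT^{-n}$. Hence $\norm{(I-B)^n\Sigma}\le C$. Since $1,e^{\pm\iu\theta}\in G$, we also have $\norm{(I-B)^{-1}}\le C$. So $\norm\Sigma\le C$, and \eqref{eq:uk} yields
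\[
 \norm{u_k(A)}\le CT^{n-1}\beta+C/T .
\]

All these bounds tend to zero as $T\to\infty$. It remains to evaluate $u_T$ at $e^{\iu\theta}$. We have $|u_0(e^{\iu\theta})|\le\beta$, $\vartheta^T\to1/e$, and
\[
 \real\frac1T\sum_{j<T}b_je^{-\iu j\theta}
 =\frac1T\sum_{j<T}\chi\Bigl(\frac jT\Bigr)\Bigl(\frac14+\frac{\cos j\theta}2+\frac{\cos2j\theta}4\Bigr).
\]
The mean $\frac1T\sum_j\chi(j/T)\cos j\psi$ tends to $\int\chi$ if $e^{\iu\psi}=1$ and to zero otherwise. So the right side has a limit of at least $\frac14\int\chi$. We may therefore take $c_*=\frac1{12}\int\chi$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:class}]
\emph{Necessity.} The weights are real, so $\calS$ is symmetric. For $a\ge1$, a solution with all initial values equal to $1$ stays at least $1$. So $[1,\infty)$ is unstable for every scheme. The scalar $0$ is always stable, and $\calS$ is open, so some $a>0$ is stable. For this $a$, the solution with $x_0=\dots=x_\ell=1$ satisfies $x_k\ge a\pi_{k\ell}$ for $k>\ell$. Hence the scheme is regular, and $\bbD\subseteq\calS$ by Lemma~\ref{lem:criterion}.

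\emph{Construction of the scheme.} Let $\calS$ satisfy the conditions, and put $G=\partial\bbD\setminus\calS$. The open set $\calS\setminus\overline\bbD$ is a countable disjoint union of half-open dyadic squares in the open upper half-plane, their mirror images, and open real intervals. Each piece is an increasing union of compact convex sets. A finite disjoint union of compact convex sets has connected complement. So there is an increasing sequence of symmetric compact sets $H_n$ with connected complement and union $\calS\setminus\overline\bbD$. By repeating terms, starting with the empty set, we may assume $H_n\subseteq E_n$.

For each $n\ge2$ we make the following choices.
\begin{itemize}
\item Take $p_n$ from Lemma~\ref{lem:dense}(b) with $H=H_n$ and $L=E_n\setminus\calS$. Let $\calB_n$ be the set of Jordan blocks of size at most $n$ whose eigenvalue lies in $H_n$, or lies on $\partial\bbD$ at distance at least $1/n$ from $1$. Then $p_n(A)^j\to0$ uniformly on $\calB_n$. Let $M_n\ge1$ bound $\norm{A^hp_n(A)^j}$ for $A\in\calB_n$, $0\le h\le\deg p_n$ and $j\ge0$.
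\item By compactness of $G$, choose finitely many programs from Lemma~\ref{lem:resonance} such that at each point of $G$ one of their final polynomials has modulus greater than $c_*$. Let $s_n$ bound their lengths.
\end{itemize}
Then choose $N_n\ge1$ with $\norm{p_n(A)^{N_n}}\le\delta_n:=n^{-s_n-1}/M_{n+1}$ on $\calB_n$.

The scheme runs in stages $n=2,3,\dots$, starting from $y_1=x_0$. Stage $n$ first computes $y_n=p_n(A)^{N_n}y_{n-1}$ through iterates of the form $A^hp_n(A)^jy_{n-1}$. It then runs each chosen program, with $x_0$ in the place of $f_0$ and the missing weight $1-\sum_\ell c_{k\ell}$ placed on $y_n$. The iterate corresponding to $f_k$ is
\begin{equation}\label{eq:programiterate}
 f_k(A)x_0+r,\qquad\norm r\le\max\{1,\norm A\}^{s_n}\norm{y_n}.
\end{equation}
Every solution, whatever its initial time, has this form in all late stages. In stage $n\ge3$ the weights of $x_0$ are at most $1/n$. Every other iterate is used only finitely often. So the scheme is regular.

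\emph{Stability.} Let $A$ be a Jordan block with eigenvalue $a\in\calS$. If $|a|<1$, it is stable by Lemma~\ref{lem:criterion}. Otherwise $A\in\calA_n\cap\calB_n$ for all large $n$. Then $\norm{y_n}\le\delta_n\norm{y_{n-1}}$ eventually, so $\norm{y_n}=O(\delta_n)$. The iterates in the first part of stage $n+1$ have norm at most $M_{n+1}\norm{y_n}$, which tends to zero. For large $n$, those in \eqref{eq:programiterate} have norm at most $\norm{x_0}/n+n^{s_n}\norm{y_n}$, which also tends to zero. So $A$ is stable.

\emph{Instability.} Let $a\notin\calS\cup[1,\infty)$. If $|a|>1$, then $|p_n(a)|>10$ for all large $n$. A solution started with $y_n=1$ at the end of a late stage is then unbounded. If $|a|=1$, then $a\in G\setminus\{1\}$, so $a\in\calB_n$ for large $n$ and $y_n\to0$. Take $x_0=1$. By \eqref{eq:programiterate}, every late stage contains an iterate of modulus at least $c_*-|y_n|$. In both cases $a$ is not stable.
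\end{proof}

\section{Conclusion}\label{sec:conclusion}

The spectral condition that \cite{EW26} obtained for one flat window characterizes simultaneous stability for all slow fading schemes of at least that width, including infinite width. For unrestricted weights, the only constraints on an open region of stability are the elementary ones in Theorem~\ref{thm:class}.

We have not classified stability sets that are not open, and Corollary~\ref{cor:windows}(a) leaves the boundary undecided. Question 12.1 of \cite{EW26}, which asks for all schemes that have an open region of stability, also remains open.

Example~\ref{ex:saw} relies on windows that shrink abruptly. This suggests that monotonicity in time might replace slowness.

\begin{quest}
Does $\sigma(A)\subseteq\mars_\infty$ imply stability of \eqref{eq:A} for every nondecreasing unbounded sequence $(m_k)$?
\end{quest}

\begin{quest}
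Does Corollary~\ref{cor:norlund} hold for every nonincreasing sequence $\zeta$?
\end{quest}

\appendix

\section{Auxiliary Estimates}\label{sec:estimates}

The first lemma provides the functional used in Theorem~\ref{thm:extremal}.

\begin{lem}\label{lem:support}
Let $\gamma(u)=e^{\iu u}\sin u$ and $0<\psi<\pi$. There is a real-linear map $\Lambda:\bbC\to\bbR$ with $\Lambda(\gamma(\psi))=\psi$ and $\Lambda(\gamma(u))\le u$ for all $u\ge0$.
\end{lem}
\begin{proof}
The numbers $\gamma(\psi)$ and $\gamma'(\psi)=e^{2\iu\psi}$ are linearly independent over $\bbR$. Let $\Lambda$ map them to $\psi$ and $1$. Then $h(u)=u-\Lambda(\gamma(u))$ satisfies $h(0)=h(\psi)=h'(\psi)=0$ and $h(u+\pi)=h(u)+\pi$.

The derivative $h'(u)=1-\Lambda(e^{2\iu u})$ has at most two zeros modulo $\pi$, counted with multiplicity. These are $\psi$ and, by Rolle's theorem, some $u_1\in(0,\psi)$. Since $h(\pi)>h(\psi)$, the function $h$ increases on $[\psi,\pi]$, decreases on $[u_1,\psi]$ and increases on $[0,u_1]$. So $h\ge0$ on $[0,\pi]$, and hence on $[0,\infty)$.
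\end{proof}

The other two lemmas give the uniform version of Wiener's lemma used in Theorem~\ref{thm:main}. All constants are now absolute. For a continuous $2\pi$-periodic function $f$ and $j\in\bbN_0$ put
\[
 I_j=\{\theta\in[-\pi,\pi]\mid2^{-j}\le|\theta|\le2^{2-j}\},\qquad
 [f]_j=\sup_{\theta\neq\theta'\in I_j}\frac{|f(\theta)-f(\theta')|}{(2^j|\theta-\theta'|)^{3/4}} .
\]
We apply Bernstein's classical argument for H\"older functions on each dyadic scale.

\begin{lem}\label{lem:bernstein}
We have $\norm f_1\le C\bigl(\sup|f|+\sum_{j\ge0}[f]_j\bigr)$.
\end{lem}
\begin{proof}
Let $\chi:\bbR\to[0,1]$ be smooth, equal to $1$ on $[-1,1]$ and equal to $0$ outside $(-2,2)$. On $[-\pi,\pi]$ put $\chi_j(\theta)=\chi(2^j\theta)$ for $j\ge0$, and $\chi_{-1}=1$. Put $v_j=f(2^{-j})$ for $j\ge0$, and $v_{-1}=v_0$. Define
\[
 g_j=(\chi_{j-1}-\chi_j)(f-v_j)+(v_j-v_{j-1})\chi_{j-1}.
\]
Then $v_0+\sum_{j=0}^Jg_j=(1-\chi_J)f+\chi_Jv_J$, which tends to $f$ uniformly. So it suffices to show $\norm{g_j}_1\le C[f]_j$.

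The function $\chi_{j-1}-\chi_j$ is supported in $I_j$, and $2^{-j},2^{1-j}\in I_j$. Hence $g_j$ is supported in $|\theta|\le2^{2-j}$, and its periodic extension satisfies
\[
 |g_j|\le C[f]_j,\qquad|g_j(\theta)-g_j(\theta')|\le C[f]_j(2^j|\theta-\theta'|)^{3/4}.
\]
The first bound gives $\sum_{|k|<2^j}|\hat g_j(k)|\le C[f]_j$ for the Fourier coefficients. For $N\ge2^j$, the second bound, the Cauchy--Schwarz inequality and Parseval's identity give
\[
 \sum_{N\le|k|<2N}|\hat g_j(k)|\le CN^{1/2}\norm{g_j(\cdot+\tfrac1N)-g_j}_{L^2}\le C[f]_j\Bigl(\frac{2^j}N\Bigr)^{1/4}.
\]
Now sum over $N=2^j,2^{j+1},\dots$.
\end{proof}

\begin{lem}\label{lem:wiener}
Let $W$ be a fading symbol, and let $s\in\bbC$ have distance at least $\delta>0$ from $W(\overline\bbD)$. Then $\norm{(s-W)^{-1}}_1\le C(\delta^{-1}+\delta^{-2})$.
\end{lem}
\begin{proof}
We regard symbols as functions of $\theta$, where $z=e^{\iu\theta}$, and begin with the flat ones. Since $|dU_n/d\theta|\le n$, we have $[U_n]_j\le Cn2^{-j}$.

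Every sum of consecutive powers of $e^{\iu\theta}$ has modulus at most $1/|\sin(\theta/2)|$. Together with $\sum_{h=1}^nhz^h=\sum_{\ell=1}^n\sum_{h=\ell}^nz^h$, this gives $|U_n|\le C2^j/n$ and $|dU_n/d\theta|\le C2^j$ on $I_j$. For $\theta,\theta'\in I_j$ it follows that
\[
 |U_n(\theta)-U_n(\theta')|\le C\min\Bigl\{\frac{2^j}n,\ 2^j|\theta-\theta'|\Bigr\}.
\]
If $\theta$ and $\theta'$ have opposite signs, the second bound holds because $2^j|\theta-\theta'|\ge2$. Thus $[U_n]_j\le C(2^j/n)^{1/4}$. Using the first estimate for $2^j\ge n$ and the second for $2^j<n$, we obtain $\sum_j[U_n]_j\le C$.

A fading symbol is the convex combination $W=\sum_nn(w_n-w_{n+1})U_n$. So $\sum_j[W]_j\le C$. The function $f=(s-W)^{-1}$ satisfies $|f|\le\delta^{-1}$ and $[f]_j\le\delta^{-2}[W]_j$. It is holomorphic in $\bbD$ and continuous on $\overline\bbD$, so its Fourier coefficients are its Taylor coefficients. Lemma~\ref{lem:bernstein} completes the proof.
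\end{proof}

\end{document}
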